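# One Morphological Block, Hard or Soft: How Many Neurons Does It Take to Match a ReLU Layer?

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological block is a layer of dilation and erosion neurons followed by a linear combination. Mondal, Santra, Mukherjee and Chanda proved that two blocks are universal. They also observed that one block competes with a ReLU layer, especially when its maxima and minima are softened with a hardness parameter $\beta$. We determine how far this comparison holds on a simple problem: classify $x\in[0,1]^d$, with margin $1/4$, by the parity of the integer nearest to $x_1+\dots+x_d$. A layer of $d$ ReLU neurons solves it. We prove that the smallest block solving it has
$$\exp\big(\Theta(\min\{\beta,1\}\,d+\log d)\big)$$
neurons, uniformly over $0<\beta\le\infty$. Polynomial width is therefore possible exactly when $\beta=O(\log d/d)$. We also give a problem that two blocks solve with $d+2$ morphological neurons, while one block needs $2^{\Omega(d)}$ neurons at every hardness. Neither lower bound restricts the weights or the structuring elements.

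## 1 Introduction

Dilation and erosion are the basic operators of mathematical morphology. With learnable structuring elements, they become neurons that compute by addition and comparison alone. Mondal et al. [1] arrange these neurons in a *morphological block*, and prove that two blocks approximate every continuous function on a compact set. Their experiments, however, use a single block. It is competitive with a ReLU layer of the same width, and usually improves when the neurons are made soft. They leave the power of one block open and test it numerically on $\max(x+y,0)$.

In this paper we ask what one block costs in high dimension. Soft neurons are the main difficulty. Large output weights can cancel their leading behaviour and amplify what remains, so a soft block need not resemble a hard one, however large $\beta$ is.

Our contributions are the following.

1. We determine the width needed for the *stripe problem* at every hardness, up to a constant factor in the exponent.
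2. We deduce that, for $\beta\ge1$, approximating a single ReLU neuron to accuracy $1/(10d)$ takes exponentially many morphological neurons.
3. We show that soft blocks are exponentially stronger than hard ones on binary inputs. We then limit their strength on real inputs, by proving that every soft block is close to a short sum of product functions.
4. We show that removing the second block can cost an exponential factor, even if $\beta$ is chosen freely.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. The longer proofs are in the supplementary material, after the references.

## 2 Related works

Learning with morphological neurons goes back to Davidson and Hummer [2] and to Ritter and Sussner [3]. Zhang et al. [4] obtained universal approximation with a dilation layer placed after a linear layer. Calafiore et al. [5] proved a corresponding result for differences of soft maxima of affine functions. Fotopoulos and Maragos [6] showed that purely morphological networks are not universal, and restored universality with a few linear parameters. These results concern density. We know of no earlier superpolynomial lower bound on the width of a soft block.

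For Boolean inputs, Basu et al. [7] proved that a threshold of conjunctions needs $(3/2)^d$ terms to compute parity. This readily gives an exponential bound for *hard* blocks. Forster [8] bounded the rank of matrices with prescribed signs. Hansen and Podolskii [9] proved exponential lower bounds on the number of monomials in polynomial threshold functions, regardless of degree.

Lower bounds for one hidden layer usually need a condition on scale. Martens et al. [10], Daniely [11] and Safran et al. [12] assume exponentially bounded weights. Eldan and Shamir [13] allow all weights but use a heavy-tailed distribution. Safran [14] allows all weights in ReLU networks, on a domain of exponential radius. Our bounds concern a different architecture. They hold on the unit cube with arbitrary weights, and require only that the sign of the output be correct.

Several of our ingredients are borrowed. Difference quotients of smooth neurons appear in DasGupta and Schnitger [15] and Mhaskar [16], and random sampling of neurons in Barron [17]. Expansion around a dominant term comes from the theory of amoebas [18], and exponential sums from quadrature appear in [19]. Multiplying two dual witnesses follows O'Donnell and Servedio [20]. Our growth estimates are of Remez type. The main new step is to separate the dilations from the erosions, and to replace their activation function, without any control on the weights.

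## 3 Width of a Morphological Block

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. We write $\operatorname{poly}(\cdot)$ for a quantity bounded by a fixed polynomial in its arguments.

### 3.1 Hard and soft neurons

Let $x\in\mathbb R^d$, and put $x_0=0$ for the limiter of [1]. The dilation and erosion neurons with structuring element $s\in\mathbb R^{d+1}$ and hardness $\beta$ are
$$\frac1\beta\log\sum_{k=0}^d e^{\beta(x_k+s_k)},\qquad -\frac1\beta\log\sum_{k=0}^d e^{\beta(s_k-x_k)}.$$
They are *soft* when $\beta<\infty$. For $\beta=\infty$ they are the *hard* neurons $\max_k(x_k+s_k)$ and $\min_k(x_k-s_k)$.

A *block* $M$ of width $l$ is a constant plus a real linear combination of $l$ such neurons, all of the same hardness. The constant is only a convenience, since it can be produced by two neurons.

### 3.2 The stripe problem

**Definition 1.** Let $S(x)=x_1+\dots+x_d$. A point $x\in[0,1]^d$ has label $(-1)^j$ if $|S(x)-j|\le1/4$ for an integer $j$. A function *solves the stripe problem* if its sign equals the label at every labelled point. Let $L(d,\beta)$ be the least width of a block of hardness $\beta$ that solves it.

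The zigzag
$$Z(t)=1-2t_++4\sum_{j=1}^{d-1}(-1)^{j+1}(t-j)_+ \tag{1}$$
satisfies $(-1)^jZ(t)\ge1/2$ whenever $t\in[0,d]$ and $|t-j|\le1/4$. Hence $d$ ReLU neurons solve the problem.

**Theorem 1.** *For all $d\ge3$ and $0<\beta\le\infty$, with $\mu=\min\{\beta,1\}$,*
$$c(\mu d+\log d)\le\log L(d,\beta)\le C(\mu d+\log d).$$
*The upper bound needs only dilation neurons.*

The proof is in Sections C and D. The theorem applies to the $d$-dimensional version of the test function of [1].

**Corollary 1.** *A block that approximates $\max\{0,S(x)\}$ within $1/(10d)$ on $[-1,1]^d$ has width at least $2^{c\mu d}/d$.*

*Proof.* Translating the block by $(j/d)\mathbf 1$ approximates $(S-j)_+$ on $[0,1]^d$. Substitute these $d$ translates into (1). The total error is below $1/2$, so the resulting block solves the stripe problem. ∎

### 3.3 Soft neurons with large weights

**Lemma 1.** *Let $\beta<\infty$ and $z(x)=\sum_{k=1}^d a_ke^{\beta x_k}$, with all $a_k\ge0$. Every polynomial of degree at most $K$ in $z$, or in $1/(1+z)$, is a uniform limit on $[0,1]^d$ of blocks with $K+1$ dilation neurons.*

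*Proof.* For $t\ge0$, the functions $\log(1+tz)$ and $\log(1+t+z)$ are multiples of dilation neurons, or uniform limits of such multiples. For $j\ge1$, their $j$-th derivatives at $t=0$ are nonzero multiples of $z^j$ and $(1+z)^{-j}$. Use forward differences at $t=0,h,\dots,Kh$, and let $h\to0$. ∎

**Proposition 1.** *Restrict the stripe problem to $\{0,1\}^d$. For every finite $\beta$, it is solved by $d+1$ soft neurons. A hard block needs at least $((3/2)^d-1)/d$ neurons.*

*Proof.* On these points, $\sum_ke^{\beta x_k}$ is a nonconstant affine function of $S$. Interpolation and Lemma 1 give the first claim.

On $\{0,1\}^d$, a hard dilation takes at most $d+1$ values, and its nonempty sublevel sets are subcubes. Erosions behave symmetrically. So a hard block is a combination of at most $ld+1$ subcube indicators.

We now recall the bound of [7]. Choose a random subcube $Q$, making each coordinate $0$, $1$ or free with equal probability. The sum $\sum_{x\in Q}(-1)^{S(x)}M(x)$ is always positive. An indicator contributes to it only if its subcube meets $Q$ in exactly one point, which has probability $(2/3)^d$. Thus $ld+1\ge(3/2)^d$. ∎

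The soft case of Theorem 1 therefore cannot be obtained by treating soft neurons as small perturbations of hard ones.

### 3.4 Morphological block as a sum of product functions

**Definition 2.** A *product function of type* $\sigma\in\{+1,-1\}$ is a function $\exp\big(-\sum_{k=1}^d a_ke^{\sigma y_k}\big)$ with all $a_k\ge0$.

**Proposition 2.** *Let $M$ be a soft block of width $l$, and let $F(y)=M(y/\beta)$. For $R\ge1$ and $0<\eta\le1/2$, there is a linear combination $\widetilde F$ of $\operatorname{poly}(l,d,R,\log(1/\eta))$ product functions such that*
$$\max_{[-R,R]^d}|F-\widetilde F|\le\eta\max_{[-1,1]^d}|F|.$$

The proof is in Section B. The error is measured against the output of the block, and the weights do not appear. Approximating the neurons separately and adding the errors would not give this.

### 3.5 Two morphological blocks: an exponential gain

Very soft blocks solve the stripe problem efficiently. A small change in the problem removes this possibility. Define the *paired stripe problem* on $[0,1]^{2d}$ by replacing $S$ with $S'(x)=\sum_{k=1}^d\min\{x_k,x_{d+k}\}$.

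**Theorem 2.** *Let $d\ge3$. Two hard blocks solve the paired stripe problem with $d+2$ morphological neurons and $d+2$ linear nodes in total. For every $0<\beta\le\infty$, a single block solving it has width at least $2^{cd}$.*

The proof is in Section E.

## 4 Conclusion

On the unit cube, one block matches a ReLU layer on the stripe problem at polynomial cost exactly when $\beta=O(\log d/d)$. Every fixed hardness, including the values $8$, $12$ and $20$ used in [1], gives exponential cost as $d$ grows. No choice of hardness replaces the second block.

The results are asymptotic, and we have not optimized the constants. They concern correct classification of all labelled points, so they do not conflict with the benchmark accuracies in [1]. We leave open the case in which each neuron learns its own hardness.

---

# Supplementary Material

## A Growth of a Soft Block

For $n\ge1$, let $\mathcal F_n$ consist of the functions
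$$F(y)=\lambda(y)+\sum_{i=1}^n\omega_i\log q_i(y),\qquad q_i(y)=\sum_{k=0}^d a_{ik}e^{\sigma_iy_k}.$$
Here $y_0=0$, the function $\lambda$ is affine, $\omega_i\in\mathbb R$, $a_{ik}\ge0$ and $q_i\not\equiv0$. We call $\sigma_i=\pm1$ the *type* of $q_i$.

A soft block of width $l$ gives $M(y/\beta)\in\mathcal F_l$, with $\lambda$ constant and all $a_{ik}>0$. The class is preserved by translations and by fixing variables. Changing $\lambda$ by a constant lets us normalize every $q_i$ to equal $1$ at a chosen point. Write $\|F\|_{y,\rho}$ for the maximum of $|F|$ on $y+[-\rho,\rho]^d$.

We use two elementary facts.

**(F1)** If $g$ is real and differentiable, and $|g|\le A$ on an interval of length $\ell$, then the interval contains points $t_0,\dots,t_n$ with
$$|t_j-t_{j'}|\ge\frac{\ell|j-j'|}{3n},\qquad |g'(t_j)|\le\frac{6nA}{\ell}.$$
To see this, cut the interval into $2n+1$ equal parts and apply the mean value theorem to alternate parts.

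**(F2)** Suppose a polynomial $p$ of degree at most $n$ satisfies $|p(t_j)|\le1$ at points $t_0,\dots,t_n$ with $|t_j-t_{j'}|\ge\delta|j-j'|/n$. Then
$$|p(t)|\le\Big(\frac{2e}{\delta}\max_j|t-t_j|\Big)^n\qquad(t\in\mathbb C).$$
This follows from Lagrange interpolation and $\sum_j 1/(j!(n-j)!)\le(2e/n)^n$.

**Lemma 2.** *Let $F\in\mathcal F_n$, $0<\rho\le1\le R$ and $A=\|F\|_{y^0,\rho}$.*

*(a) We have $\|F\|_{y^0,R}\le A(e^R/\rho)^{Cnd}$.*

*(b) Suppose $y\in\mathbb C^d$ satisfies $\|\operatorname{Re}y-y^0\|_\infty\le2$ and $|q_i(y)|\ge q_i(y^0)/25$ for all $i$. Then $|\partial_kF(y)|\le A(2/\rho)^{Cnd}$ for all $k$.*

*Proof.* Assume $y^0=0$ and $q_i(0)=1$. Put $Q=\prod_iq_i$ and $P=Q\,\partial_kF$, and let $n^-$ be the number of factors of type $-1$. In each variable $y_j$, the function $e^{n^-y_j}P$ is a polynomial of degree at most $n$ in $e^{y_j}$.

By (F2), a bound on $|P|$ at $n+1$ values $y_j\in[-\rho,\rho]$, spaced as in (F1), extends to the strip $|\operatorname{Re}y_j|\le R$ at the cost of a factor $(e^R/\rho)^{Cn}$.

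We have $Q\le e^n$ on $[-\rho,\rho]^d$. So, for any values of the other variables in $[-\rho,\rho]$, (F1) supplies such values of $y_k$ with $|P|\le3nAe^n/\rho$. Extend first in $y_k$, and then in each remaining variable. This gives
$$|P(y)|\le A(e^R/\rho)^{Cnd}\qquad(\|\operatorname{Re}y\|_\infty\le R).$$
For (a), use $Q\ge e^{-nR}$ on $[-R,R]^d$ and integrate the gradient. For (b), take $R=2$ and use $|Q(y)|\ge25^{-n}$. ∎

The form of $P$ also shows that, in one variable, $F'$ has at most $n$ real zeros unless it vanishes identically.

The next lemma finds one small shift that keeps $F$ away from zero at many points at once.

**Lemma 3.** *Given $F\in\mathcal F_n$, points $y^1,\dots,y^N$ and $0<\rho\le1$, there is $\xi\in[-\rho,\rho]^d$ such that*
$$|F(y^p+\xi)|\ge\Big(\frac{\rho}{2nN}\Big)^{Cnd}\|F\|_{y^p,1}\qquad(1\le p\le N).$$

*Proof.* First let $g\in\mathcal F_n$ have one variable. Put $\delta=\rho/(2N(n+1))$ and $\varepsilon=\delta^{Cn}$. Since $g$ has at most $n+1$ monotone pieces, the set
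$$\{t\in[-\rho,\rho]:|g(t)|<\varepsilon\|g\|_{0,1}\}$$
is a union of at most $n+1$ intervals. For large enough $C$, Lemma 2(a) with $R=2$ shows that none is longer than $2\delta$. The set therefore has measure at most $\rho/N$. Any $N$ such functions have a common point of $[-\rho,\rho]$ outside their exceptional sets.

Now choose, for each $p$, a shift in $[-1,1]^d$ at which $|F(y^p+\cdot)|$ is largest. By the one-variable statement, we can replace the first coordinates of all these shifts by one number in $[-\rho,\rho]$, losing at most a factor $\varepsilon$. Repeat for the other coordinates. ∎

Call a point *separated* if, in each $q_i$, any two nonzero terms differ there by a factor of at least $2de^4$.

**Lemma 4.** *Let $V\subset\mathbb R$ have at most seven elements. There is $\xi^0\in[1,T]^d$, with $T=Cnd^3$, such that every point of $V^d+\xi^0$ is separated.*

*Proof.* Choose $\xi^0$ uniformly. For a given $q_i$, pair of terms and pair of values, failure has probability at most $2\log(2de^4)/(T-1)$. There are at most $49n(d+1)^2$ such events. ∎

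At a separated point $y^0$, let $k_i$ index the largest term of $q_i$, which we call its *leader*. Put
$$r_{ik}=\frac{a_{ik}}{a_{ik_i}}e^{\sigma_i(y_k-y_{k_i})},\qquad r_i=\sum_{k\ne k_i}r_{ik}.$$
On the tube $\|\operatorname{Re}y-y^0\|_\infty\le2$, we have $\sum_{k\ne k_i}|r_{ik}|\le1/2$. Hence there is an affine function $\lambda^0$ with
$$F-\lambda^0=\sum_i\omega_i\sum_{j\ge1}\frac{(-1)^{j+1}}j r_i^j=\sum_{\alpha\ne0}c_\alpha e^{\alpha\cdot(y-y^0)}, \tag{2}$$
and both series converge absolutely.

We write exponents as $\alpha=(\alpha_0,\dots,\alpha_d)$ with sum zero, and put $|\alpha|=\sum_{k\ge1}|\alpha_k|$. In every monomial of $r_i^j$, the positive entries of $\alpha$ sum to $j$. Thus $\alpha$ determines $j$, and $|\alpha|\ge j$.

**Lemma 5.** *For real $y$ with $\|y-y^0\|_\infty\le1$, and every $K\ge0$,*
$$\sum_{|\alpha|>K}|c_\alpha|e^{\alpha\cdot(y-y^0)}\le C^{nd}e^{-K/2}\|F\|_{y^0,1}.$$

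*Proof.* On the tube, $|q_i(y)|\ge q_i(y^0)/(3e^2)$, so Lemma 2(b) applies. Given $\alpha$, choose $k\ge1$ with $\alpha_k\ne0$. Take the $\alpha$-th Fourier coefficient of $\partial_kF$ in the imaginary directions, with $\operatorname{Re}y_j=y_j^0+2\operatorname{sign}\alpha_j$ for $j\ge1$. This gives
$$|c_\alpha|\le C^{nd}e^{-2|\alpha|}\|F\|_{y^0,1}.$$
Now use $e^{\alpha\cdot(y-y^0)}\le e^{|\alpha|}$ and $\sum_\alpha e^{-|\alpha|/2}\le C^d$. ∎

## B Proof of Proposition 2: Sum of Product Functions

We first treat neurons of one type.

**Lemma 6.** *Let $G=b+\sum_{i=1}^n\omega_i\log q_i$, where $b$ is constant and all $q_i$ have type $\sigma$. Let $R\ge1$, $0<\eta\le1/2$ and $A=\|G\|_{0,R}$. Then $G$ is within $\eta A$, on $[-R,R]^d$, of a combination of $\operatorname{poly}(n,R,\log(1/\eta))$ product functions of type $\sigma$.*

*Proof.* Normalize $q_i(0)=1$. Fix $y\in[-R,R]^d$, and put $z_i=q_i(y)$. These numbers lie in $J=[e^{-R},e^R]$.

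**Step 1: bounding moments.** The curve defined by $e^{\sigma y_k(t)}=1+t(e^{\sigma y_k}-1)$, for $0\le t\le1$, stays in the cube. Therefore
$$h(t)=G(y(t))-G(0)=\sum_i\omega_i\log(1+t(z_i-1))$$
is bounded by $2A$ on $[0,1]$.

Write $h'=p/q$, where $q(t)=\prod_i(1+t(z_i-1))$ and $\deg p<n$. Since $q\le e^{nR}$ on $[0,1]$, facts (F1) and (F2) give $|p(t)|\le Ae^{CnR}$ for complex $|t|\le1$. For $|t|\le e^{-R}/2$, we have $|q(t)|\ge2^{-n}$. Cauchy's estimate for the Taylor coefficients of $h'$ now yields
$$\Big|\sum_i\omega_i(z_i-1)^j\Big|\le Ae^{CnR}\qquad(1\le j\le n). \tag{3}$$

**Step 2: passing to smooth functions.** Let $\psi\in C^n(J)$ satisfy $\psi(1)=0$, and put $B=\max_{1\le j\le n}\max_J|\psi^{(j)}|$. Its Hermite interpolant at $1,z_1,\dots,z_n$ is
$$\sum_{j=1}^n\psi[1,z_1,\dots,z_j]\,(z-1)(z-z_1)\cdots(z-z_{j-1}).$$
Each divided difference has absolute value at most $B$. In powers of $z-1$, the interpolant has no constant term, and its coefficients have absolute sum at most $Be^{CnR}$. By (3),
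$$\Big|\sum_i\omega_i\psi(z_i)\Big|\le ABe^{CnR}. \tag{4}$$

**Step 3: replacing the logarithm.** For an integer $D\ge1$, define
$$\phi(z)=\frac1D\sum_{|\nu|\le D^2}\big(e^{-e^{\nu/D}}-e^{-ze^{\nu/D}}\big),\qquad \psi=\log-\phi.$$
Then $\psi(1)=0$. With $f_j(s)=e^{js-ze^s}$, we have
$$|\psi^{(j)}(z)|=\Big|\int_{\mathbb R}f_j(s)\,ds-\frac1D\sum_{|\nu|\le D^2}f_j(\nu/D)\Big|.$$

We use the following bound [21, Theorem 5.1]. Suppose $f$ is analytic in $|\operatorname{Im}s|<a$, tends uniformly to zero at infinity there, and has $L^1$ norm at most $I$ on each horizontal line. Then the infinite trapezoidal rule with step $1/D$ has error at most $2I/(e^{2\pi aD}-1)$.

For $f_j$ we may take $a=\pi/3$ and $I=(j-1)!(2/z)^j$. For real $s$ and $1\le j\le n$, we also have
$$f_j(s)\le(n+1)!\,e^{R(n+1)}e^{-|s|},$$
which controls the omitted terms. Consequently
$$B\le C(n+1)!\,(2e^R)^{n+1}e^{-D}.$$

Choose $D=\operatorname{poly}(n,R,\log(1/\eta))$ so that (4) is at most $\eta A$. This choice does not depend on $y$. The required combination is $G(0)+\sum_i\omega_i\phi(q_i)$. ∎

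**Separating the two types.** Let $F$ be as in Proposition 2, and put $A=\|F\|_{0,1}$. Its dilation and erosion parts may be huge and cancel each other, so we must regroup them before using Lemma 6.

Lemma 4, with $V=\{0\}$, gives a separated point $y^0\in[1,T]^d$. By Lemma 2(a), $\|F\|_{y^0,1}\le Ae^{\operatorname{poly}(l,d)}$. Using the leaders at $y^0$, define on all of $\mathbb R^d$
$$F^-=\sum_{i:\,\sigma_i=-1}\omega_i\Big(\log(1+r_i)-\sum_{k\ne k_i}\log(1+r_{ik})\Big),\qquad F^+=F-F^-.$$

Each $\log(1+r_i)$ differs from $\log q_i$ by an affine function. A logarithm of two terms can be given either type, because
$$\log(1+ae^{y_j-y_k})=\log(e^{y_k}+ae^{y_j})-y_k=\log(e^{-y_j}+ae^{-y_k})+y_j.$$
Linear terms can also be given either type, since $y_k=\sigma\log e^{\sigma y_k}$. Thus $F^+$ and $F^-$ have the form required by Lemma 6, with types $+1$ and $-1$ respectively. Each uses at most $(l+1)(d+1)$ logarithms.

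Now inspect (2). Every exponent arising from a dilation has exactly one negative entry. For an erosion, the subtraction in $F^-$ removes exactly the exponents with one negative entry. Hence $F^-$ is precisely the subseries of (2) whose exponents have at least two negative entries.

Lemma 5, with $K=0$, therefore bounds $\|F^-\|_{y^0,1}$ by $Ae^{\operatorname{poly}(l,d)}$. The same bound follows for $F^+$. Lemma 2(a) then gives
$$\|F^\pm\|_{0,R}\le Ae^{\operatorname{poly}(l,d,R)}.$$
Apply Lemma 6 to each part, with accuracy $\eta e^{-\operatorname{poly}(l,d,R)}$. ∎

## C Proof of Theorem 1: Lower Bound

Let a block $M$ of width $l$ solve the stripe problem. The function $t\mapsto M(t\mathbf1)$ alternates in sign at $0,1/d,\dots,1$. In the soft case its derivative has at most $l$ zeros. In the hard case it is piecewise linear with at most $l$ breakpoints. Therefore
$$l\ge d-1\ge2. \tag{5}$$
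In particular, every $\operatorname{poly}(l,d)$ is at most $l^C$. It remains to prove $\log l\ge c\mu d$.

### C.1 Test points

Put $w=\lceil27/\mu\rceil$ and $m=\lfloor d/(4w)\rfloor$, so that $m\ge\mu d/112-1$. If $m=0$, then (5) suffices. Assume $m\ge1$, which implies $\beta\ge1/d$.

Choose $\tau\in(0,1/3]$ with
$$\frac1\beta\log\cosh\frac{\beta\tau}2=\frac1{4w}.$$
Such a value exists. At $\tau=1/3$, the left side increases with $\beta$ and is at least $\beta/108$ for $\beta\le1$. For bits $u,v$, set
$$\varphi(u,v)=\frac13+\frac1\beta\log\frac{e^{\beta\tau u}+e^{\beta\tau v}}2.$$
For $\beta=\infty$, use the limits $\tau=1/(2w)$ and $\varphi=1/3+\tau\max\{u,v\}$. In all cases $\varphi\in[1/3,2/3]$, and
$$\varphi(u,v)+\varphi(1-u,1-v)=\frac23+\tau+\frac{\mathbf 1[u\ne v]}{2w}. \tag{6}$$

Let $E$ be the set of vectors in $\{0,1\}^m$ of even weight. For $(u,v,u',v')\in E^4$, form a test point $x$ as follows.

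- The *left group* of coordinates contains, for each $j\le m$, $w$ copies of $\varphi(u_j,v_j)$ and $w$ copies of $\varphi(1-u_j,1-v_j)$.
- The *right group* is formed in the same way from $(u',v')$, using $1-\varphi$ in place of $\varphi$.
- All remaining coordinates are zero.

There are at most $2^d$ test points, and their coordinates take at most seven values. By (6),
$$S(x)=2wm+\tfrac12\operatorname{dist}(u,v)-\tfrac12\operatorname{dist}(u',v'),$$
where $\operatorname{dist}$ is Hamming distance. Every point of $x+[0,1/(4d)]^d$ therefore has label
$$H(u,v)H(u',v'),\qquad H(u,v)=(-1)^{\operatorname{dist}(u,v)/2}.$$

Call a function on $E^4$ *left-split* if it has the form $f(u)g(v)h(u',v')$. Call it *right-split* if it has the form $h(u,v)f(u')g(v')$.

**Lemma 7.** *If a sum of $r$ split functions has sign $H(u,v)H(u',v')$ everywhere, then $r\ge2^{m/2-1}$.*

*Proof.* Forster's theorem [8] states that a real matrix with the signs of an $N\times N$ sign matrix $H$ has rank at least $N/\|H\|$, where $\|H\|$ is the spectral norm. Up to row and column signs, our $H$ is a submatrix of the Hadamard matrix $(-1)^{\langle u,v\rangle}$. So $N=2^{m-1}$ and $\|H\|\le2^{m/2}$.

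Suppose $r<2^{m/2-1}$. No combination of the matrices $f(u)g(v)$ from the left-split terms then has the signs of $H$. By Gordan's theorem of the alternative, there is a nonzero $W\ge0$ with
$$\sum_{u,v}W(u,v)H(u,v)f(u)g(v)=0$$
for each of these matrices. Obtain $W'$ in the same way for the right-split terms.

Multiply the given sum by $W(u,v)H(u,v)W'(u',v')H(u',v')$, and sum over $E^4$. Each split term contributes zero. The sign assumption makes the total positive, which is a contradiction. ∎

We now produce such a sum with $r\le l^C$. Together with (5), this proves the lower bound. For finite $\beta$, put $F(y)=M(y/\beta)$. Let $T=Cld^3$ be as in Lemma 4.

### C.2 Moderate hardness: $\beta<4d(T+1)$

Apply Lemma 3 to the points $\beta(x+\mathbf1/(8d))$, with
$$\rho=\min\{1,\beta/(8d)\}\ge1/(8d^2).$$
Then apply Lemma 2(a) with radius $\beta+1$. We obtain a common shift $\zeta\in[0,\beta/(4d)]^d$ such that, at every test point,
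$$|F(\beta x+\zeta)|\ge e^{-l^C}\|F\|_{0,1}.$$
Proposition 2, with $R=\beta+1$ and $\eta=e^{-l^C}/2$, gives a combination of $\operatorname{poly}(l)$ product functions with the same signs at these points.

On the left group, $e^{\beta x_k}$ is a function of $u$ plus a function of $v$. So every product function of type $+1$ is left-split. On the right group, $e^{-\beta x_k}$ is a function of $u'$ plus a function of $v'$. So every product function of type $-1$ is right-split.

### C.3 Large hardness: $4d(T+1)\le\beta<\infty$

By Lemma 4, choose $\xi^0\in[1,T]^d$ for the set $V$ of coordinate values of the points $\beta x$. All centres $\beta x+\xi^0$ are then separated. Apply Lemma 3 to these centres, with $\rho=1$. The resulting total shift $\zeta=\xi^0+\xi$ lies in $[0,\beta/(4d)]^d$.

At each centre, truncate (2) to the terms $j\le K$, and evaluate at $y=\beta x+\zeta$. Since $\alpha$ determines $j$, the discarded terms form a subseries of those with $|\alpha|>K$. Lemmas 3 and 5 show that some $K\le l^C$ preserves all the signs.

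Consider a dilation neuron. Specify its leader $k$ and the value $\theta$ of $x_k$. There are at most $3(d+1)$ choices. Under this specification, the leading term at $y$ is a constant. The truncated neuron is therefore a fixed polynomial of degree at most $K$ in
$$q_i(y)=A_1(u)+A_2(v)+A_3(u',v').$$
It is thus a sum of at most $(K+1)^2$ left-split functions.

The indicator of the specification is $\mathbf1[x_k=\theta]$ times the indicators that each other term is smaller than the specified leading term, at the centre. The first factor is a sum of at most two left-split functions.

Each remaining factor is left-split. This is clear outside the left group. In the left group, the relevant term takes three values, corresponding to
$$\varphi(0,0)<\varphi(0,1)<\varphi(1,1).$$
The upper two values of the term differ by a factor of at most $2$. By separation, they lie on the same side of the specified leading term. So the factor is constant, or has the form $\mathbf1[u_j=\epsilon]\mathbf1[v_j=\epsilon]$.

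A product of left-split functions is left-split. Each truncated dilation is therefore a sum of at most $6(d+1)(K+1)^2$ left-split functions. Erosions give right-split functions in the same way. Hence $r\le l^C$.

### C.4 Hard neurons

Choose a common shift in $[0,1/(4d)]^d$ that removes all ties at the test points. A neuron's value is then determined by its leader $k$ and by $x_k$. The counting in Section C.3 applies with $K=0$, since now $\varphi(0,1)=\varphi(1,1)$. This completes the lower bound. ∎

## D Proof of Theorem 1: Upper Bound

### D.1 Hardness at most one

Put $t_k=(e^{\beta x_k}-1)/\beta\in[0,2]$. Then $e^{i\pi x_k}=e^{i\pi t_k}(1+\chi(t_k))$, where
$$\chi(t)=\exp\big(i\pi(\beta^{-1}\log(1+\beta t)-t)\big)-1.$$
We have $\chi(0)=0$ and $|\chi'|\le2\pi\beta$ on $[0,2]$. Extend $\chi$ to an even function of period $4$. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients have absolute sum at most $C\beta$. Those beyond frequency $D$ have absolute sum at most $C/\sqrt D$.

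Truncate at $D=Cd^2$, so that each factor has error at most $1/(20d)$. Multiply the $d$ factors and take real parts. This approximates $\cos(\pi S)$ within $0.1$ by a combination of functions
$$\cos\big(\tfrac\pi2\nu\cdot t+\theta_\nu\big),\qquad\|\nu\|_\infty\le Cd^2,$$
whose coefficients have absolute sum at most $B=e^{C\beta d}$.

Sample these terms with probabilities proportional to their absolute coefficients. Each cosine is $Cd^3$-Lipschitz in $\|t\|_\infty$. Hoeffding's inequality on a grid of mesh $c/(Bd^3)$ shows that $CB^2d\log(Bd)$ samples suffice for a further uniform error of $0.1$.

Since $|\nu\cdot t|\le Cd^3$, each sampled cosine is within $0.1/B$ of a Taylor polynomial of degree $K\le Cd^3$ in $\nu\cdot t$. Write $\nu\cdot t=z'-z''+\text{const}$, where $z'$ and $z''$ are nonnegative combinations of the $e^{\beta x_k}$.

By the Vandermonde determinant, every polynomial of degree at most $K$ in $(z',z'')$ is a sum of univariate polynomials of degree at most $K$ in $z'+jz''$, for $0\le j\le K$. By Lemma 1, each cosine therefore costs $(K+1)^2$ dilation neurons.

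We obtain a block of width $e^{C\beta d}d^C$ within $1/2$ of $\cos(\pi S)$. At labelled points, this cosine has the correct sign and magnitude at least $1/\sqrt2$.

### D.2 Hardness at least one

We approximate $f=e^{-S}\cos(\pi S)$. At labelled points it has the correct sign and magnitude at least $e^{-d}/\sqrt2$.

**A random representation.** For finite $\beta$, let $a_1,\dots,a_d$ be independent Gamma variables of shape $1/\beta$ and scale $1$. Put
$$G(x)=\exp\Big(-\sum_ka_k(e^{\beta x_k}-1)\Big).$$
For real $\theta$, the Gamma integral gives
$$\mathbb E\big[a_k^{-i\theta/\beta}e^{-a_k(e^{\beta x_k}-1)}\big]=\frac{\Gamma(1+(1-i\theta)/\beta)}{(1-i\theta)\Gamma(1+1/\beta)}\,e^{-(1-i\theta)x_k}.$$
At $\theta=\pi$, the modulus of the prefactor is bounded below uniformly for $\beta\ge1$.

For $\beta=\infty$, take independent standard exponential variables $t_k$, and put $G(x)=\prod_k\mathbf1[x_k\le t_k]$. The corresponding identity is
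$$\mathbb E\big[e^{i\theta t_k}\mathbf1[x_k\le t_k]\big]=\frac{e^{-(1-i\theta)x_k}}{1-i\theta}.$$

Take $\theta=0$ and $\theta=\pi$, and multiply over $k$. In both cases we obtain a real random weight $U$ with
$$\mathbb EG=e^{-S},\qquad\mathbb E[UG]=f,\qquad|U|\le B:=C^d.$$
On the cube, $G$ takes values in $[0,1]$ and is nonincreasing in each coordinate.

**Sampling.** Take a grid of mesh $\delta$, and $N=\lceil CB^2\delta^{-2}d\log(2/\delta)\rceil$ independent samples. By Hoeffding's inequality, with probability at least $3/4$ the averages of $G$ and $UG$ are within $\delta$ of their means at all grid points.

By monotonicity, the average of $UG$ then varies by at most $B(d+2)\delta$ within a grid cell. The function $f$ varies by at most $4d\delta$ there. For a suitable $\delta=e^{-O(d)}$, the average is therefore uniformly within $e^{-d}/4$ of $f$, and $N=e^{O(d)}$.

**Soft neurons.** By Markov's inequality, we may also require $z_0:=\sum_ka_k\le4Nd$ in every sample. Put $z=\sum_ka_ke^{\beta x_k}$, so that $G=\min\{1,e^{z_0-z}\}$ on the cube. As a function of $1/(1+z)\in[0,1]$, this has Lipschitz constant at most $2(1+z_0)^2$.

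Its Bernstein polynomial of a suitable degree $e^{O(d)}$ has error at most $e^{-d}/(4B)$. The total error is then at most $e^{-d}/2$. Lemma 1 gives a block of width $e^{O(d)}$ with the correct signs.

**Hard neurons.** Put $p(x)=\max_k(x_k-t_k)$, and replace each sample $G$ by
$$\frac{\max\{\varepsilon,p(x)\}-\max\{0,p(x)\}}{\varepsilon}=\frac1\varepsilon\int_0^\varepsilon G((x-s\mathbf1)_+)\,ds.$$
This uses two dilation neurons per sample. The resulting error is at most $e^{-d}/4+4d\varepsilon$, which suffices for small $\varepsilon$. ∎

## E Proof of Theorem 2: Two Blocks against One

**Construction.** The first block uses $d$ erosions to compute the minima in $S'$. By (1), $Z$ is, on $[0,d]$, a difference of two convex piecewise linear functions with $d+1$ pieces in total. Use one linear node for each piece, evaluated at $S'$. Two dilations take the two maxima, and a last linear node subtracts them. Unwanted inputs are suppressed by sufficiently negative entries of the structuring elements, as in [1].

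**Lower bound.** Let one block $M$ of width $l$ solve the problem. Setting $x_{d+k}=x_k$ gives a block of the same width and hardness that solves the stripe problem. Thus $l\ge d-1$, and Theorem 1 settles the case $\beta\ge1/2$.

Suppose $\beta<1/2$. Put $F(y)=M(y/\beta)$ and $A=\|F\|_{0,1/2}$. For $u,v\in\{0,1\}^d$, consider the cube of half-side $1/(16d)$ centred at
$$\Big(1-\frac1{8d}\Big)(u,v)+\frac1{16d}\mathbf1.$$
All its points have label $(-1)^{\langle u,v\rangle}$.

Scale these centres by $\beta$, and apply Lemma 3 with $\rho=\beta/(16d)$. The cube of half-side $1$ around each scaled centre contains $[-1/2,1/2]^{2d}$. We obtain points $(y'(u),y''(v))\in[0,\beta]^{2d}$ at which $F$ has sign $(-1)^{\langle u,v\rangle}$ and
$$|F(y'(u),y''(v))|\ge\beta^{l^C}A. \tag{7}$$

On the complex unit polydisc, $\operatorname{Re}q_i\ge e^{-1}\cos(1)\,q_i(0)$. So $F$ is analytic there, and Lemma 2(b) gives $|F|\le C^{ld}A$. By Cauchy's estimate, its Taylor polynomial of total degree $K$ has error at most $2C^{ld}\beta^{K+1}A$ on $[0,\beta]^{2d}$. By (7), some $K=\operatorname{poly}(l)$, independent of $\beta$, preserves all the signs.

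After normalization, each logarithm has the form $\log(1+P(y')+Q(y''))$, with $P(0)=Q(0)=0$. In its Taylor polynomial, all dependence on $y'$ lies in the span of the homogeneous parts, of degree at most $K$, of $1,P,\dots,P^K$. This span has dimension at most $(K+1)^2$.

We have therefore found a matrix of rank at most $1+l(K+1)^2$ with the signs of the $2^d\times2^d$ Hadamard matrix. Forster's theorem gives
$$2^{d/2}\le1+l(K+1)^2\le l^C,$$
and hence $l\ge2^{cd}$. ∎
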